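# Localization threshold and Poisson statistics of locally coupled chaotic quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic subsystems with an unstructured coupling are expected to develop random matrix correlations once the matrix elements of the coupling reach the level spacing of the whole system. We prove that this rule fails for local couplings. We take a fixed number $L$ of independent Haar-random Floquet subsystems of dimension $N\to\infty$, coupled by $k$-body Gaussian random phases of strength $\epsilon$ on an arbitrary hypergraph. If $\epsilon\le N^{-k/2-\delta}$ for some $\delta>0$, then with high probability every eigenstate has bounded $\ell^1$ norm in the uncoupled eigenbasis, and hence bounded entanglement. In this regime the levels converge to a Poisson process, and the time-averaged spectral form factor has no ramp on the Heisenberg scale. If $N^{-k/2}\ll\epsilon\ll1$, the mean eigenstate purity of every coupled subsystem tends to zero. For pair interactions, localization therefore ends at $\epsilon=N^{-1+o(1)}$ for every fixed $L$, and not at $N^{-L/2}$.

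---

Random matrix level statistics are the standard signature of quantum chaos [1]. A product of two uncoupled random unitaries, by contrast, has Poisson statistics [2]. The random matrix transition ensemble [3] describes how an interaction leads from one to the other. Fritzsch and Kieler [4] studied $L$ subsystems of dimension $N$ with an independent random phase for each of the $N^L$ configurations. They found a transition governed by $\Gamma=\epsilon N^{L/2}$, and asked whether this picture survives spatial locality.

The local version of their ensemble is the random-phase circuit of Chan, De Luca and Chalker [5]. Those authors predicted a localized phase below a critical coupling that vanishes as $N\to\infty$. Recently Kieler, Fritzsch and Bäcker [6] conjectured that a nearest-neighbour ring of chaotic maps has a ramp on the Heisenberg scale at fixed $\Gamma$, by extrapolating a short-time formula that it shares with this circuit.

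We show that the answer to the question of Ref. [4] is no. For $k$-body couplings the eigenstates stay localized, and the spectrum stays Poissonian, as long as $g=\epsilon N^{k/2}$ is smaller than a negative power of $N$. For a chain or a ring this allows $\Gamma$ to be as large as $N^{L/2-1-\delta}$. In particular, the analogue of the conjecture of Ref. [6] is false for the random-phase ring with $L\ge3$. We also prove that localization is lost when $g\to\infty$ and $\epsilon\to0$, which determines the exponent of the critical coupling. All results concern fixed $L$ and $N\to\infty$.

The parameter $g$ counts the direct resonances of a product state, as in the heuristic theory of Fock-space localization [7,8]. The obstacle to a proof is that $N^L$ energies are built from only $LN$ random numbers, while the matrix elements may exceed the level spacing by a power of $N$. The results for independent potentials [9] therefore do not apply, and the multiparticle theorems [10] rely on a one-particle lattice geometry. Localization in arbitrarily long spin-1/2 chains is known under a hypothesis on level attraction [11,12], or for special distributions of weak links [13]. We need no spectral hypothesis and obtain the optimal power of $N$. A sharp threshold was previously proved for random matrices coupled in a direct sum [14], where the tensor-product difficulty is absent.

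***Local transition ensemble.***—Fix $2\le k\le L$ and a nonempty family $\mathcal B$ of $k$-element subsets of $\{1,\dots,L\}$, called bonds. Put $D=N^L$ and $[N]=\{1,\dots,N\}$. The Floquet operator is

$$
U=e^{i\epsilon V}U_0,\qquad U_0=U_1\otimes\cdots\otimes U_L,\qquad V=\sum_{e\in\mathcal B}V_e,\qquad V_e=\sum_{x\in[N]^e}\xi^e_x\,|x\rangle\langle x|\otimes 1 .
\tag{1}
$$

The $U_i$ are independent CUE($N$) matrices, and the $\xi^e_x$ are independent standard Gaussians. The case $k=2$ contains the circuit of Ref. [5], and $k=L$ is the ensemble of Ref. [4].

We diagonalize $U_i$ with eigenphases $\theta^i_\mu$, $\mu\in[N]$, in uniformly random order, and an independent Haar matrix of eigenvectors $u^i_\mu$. A *label* $a\in[N]^L$ denotes the product state $|a\rangle=\bigotimes_i u^i_{a_i}$, with quasi-energy $E_a=\sum_i\theta^i_{a_i}$. We write $\|\psi\|_1=\sum_a|\langle a|\psi\rangle|$. Eigenphases are taken in $(-\pi,\pi]$.

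***Localization and spectral form factor.***—Our first result covers the whole spectrum.

**Theorem 1.** *Let $g=\epsilon N^{k/2}\le N^{-\delta}$ for a fixed $\delta>0$, and let $N$ be large.*

*(a) For every $p$ there is $C=C(L,\delta,p)$ such that, with probability at least $1-N^{-p}$, every unit eigenvector of $U$ satisfies $\|\psi\|_1\le C$.*

*(b) There is $c=c(L,\delta)>0$ with the following property. Call a label $a$ good if $U$ has a simple eigenvalue $e^{i\phi_a}$ with a unit eigenvector $\psi_a$ such that $\|\psi_a-|a\rangle\|\le N^{-c}$. The expected number of labels that are not good is at most $DN^{-c}$.*

For any bipartition of the subsystems, the sum of the Schmidt coefficients of $\psi$ is at most $\|\psi\|_1$. By (a), every eigenstate thus has entanglement entropy at most $2\log C$ across every cut.

Our second result concerns the levels and the spectral form factor $K(t)=\mathbb E|\operatorname{tr}U^t|^2$.

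**Theorem 2.** *Under the assumption of Theorem 1, the unfolded eigenphases $D\phi/2\pi$ converge in distribution to the Poisson process of intensity one. All moments of the number of points in a bounded interval converge as well. For $0\le\tau_1<\tau_2<\infty$,*

$$
\frac1D\sum_{\tau_1D<t\le\tau_2D}\frac{K(t)}{D}\longrightarrow\tau_2-\tau_1 .
\tag{2}
$$

When $k<L$, this applies to every fixed $\Gamma$. The formulas of Refs. [4,6] would give a strictly smaller limit for $\tau_2\le1$.

***Sharpness of the threshold.***—Write $\langle\cdot\rangle=D^{-1}\mathbb E\operatorname{tr}$. Let $\rho^i_\psi$ be the reduced state of $\psi$ on subsystem $i$.

**Theorem 3.** *Let $\epsilon\to0$ and $g\to\infty$, and let subsystem $i$ belong to $z_i\ge1$ bonds. For a fixed integer $\ell\ne0$, fixed $s>0$ and $t=\lfloor s/\epsilon^2\rfloor$,*

$$
\langle U^{-t}U_i^{-\ell}U^tU_i^{\ell}\rangle\longrightarrow e^{-z_is}.
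\tag{3}
$$

*With sums over an orthonormal eigenbasis of $U$,*

$$
\frac1D\,\mathbb E\sum_\psi|\operatorname{tr}\rho^i_\psi U_i^\ell|^2\longrightarrow0,\qquad
\frac1D\,\mathbb E\sum_\psi\operatorname{tr}(\rho^i_\psi)^2\longrightarrow0 .
\tag{4}
$$

For $\epsilon=N^{-\gamma}$, the mean purity therefore tends to $1$ if $\gamma>k/2$ and to $0$ if $0<\gamma<k/2$.

***Reduction to random eigenphases.***—A statement holds *with high probability* (w.h.p.) if, for each $p$, it holds with probability at least $1-N^{-p}$ for large $N$. Constants $C$ in the statement may depend on $p$, but never on $N$. We write $X\prec Y$ if $X\le N^\zeta Y$ w.h.p. for every $\zeta>0$.

For a matrix in the basis $|a\rangle$, let $\|A\|_S$ be its largest absolute row or column sum, and let $|A|_1=\sum_{a,b}|A_{ab}|$. The norm $\|\cdot\|_S$ is submultiplicative, both norms dominate the operator norm, and $|AB|_1\le\|A\|_S|B|_1$.

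We may assume $\delta\le1/2$. The matrix $W=e^{i\epsilon V}-1$ in this basis is independent of $\theta$, and w.h.p.

$$
\|W\|_S\le N^{-\delta/2},\qquad \max_{a,b}|W_{ab}|\le N^{-2}.
\tag{5}
$$

Indeed, $|u^i_\mu(x)|^2\prec1/N$. Given the eigenvectors, an entry of $e^{i\epsilon V_e}-1$ has mean $O(\epsilon^2)$ and is a sum of $N^k$ independent sub-Gaussian terms of size $\prec\epsilon N^{-k}$. Its modulus is therefore $\prec gN^{-k}$. Each row and column has at most $N^k$ nonzero entries. Expanding $\prod_ee^{i\epsilon V_e}-1$ gives (5).

We prove Theorems 1 and 2 for $U=(1+W)\operatorname{diag}(e^{iE_a})$, uniformly over all fixed unitaries $1+W$ that satisfy (5). Thus no further randomness of the interaction is used.

***Refreshing the eigenphases.***—We reuse the $LN$ eigenphases at each of finitely many scales. Set

$$
\eta_0=N^{-7/4},\qquad \eta_j=q^j\eta_0,\qquad q=N^{-\sigma},
$$

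where $\sigma=(L-7/4)/J$ for a large integer $J$, so that $\eta_J=1/D$. Define

$$
U^{(0)}=U,\qquad U^{(j+1)}=U^{(j)}e^{i\eta_j\Omega^{(j)}},\qquad \Omega^{(j)}_a=\sum_i\omega^{(j)}_{i,a_i}.
\tag{6}
$$

Here $\Omega^{(j)}$ is diagonal, and the $\omega^{(j)}_{i,\mu}$ are independent and uniform on $[-1,1]$.

**Lemma 1.** *As measures, $\operatorname{law}(U)\le(1+CN^{-1/2})\operatorname{law}(U^{(j)})$. In particular, their total variation distance is $O(N^{-1/2})$.*

*Proof.* Equation (6) adds i.i.d. symmetric shifts $v_\mu$, with $|v_\mu|\le2\eta_0$, to the eigenphases of each subsystem. The CUE density is proportional to $|\Delta(\theta)|^2$, where $\Delta=\det(e^{in\theta_\mu})_{0\le n<N,\ \mu\in[N]}$. By Jensen's inequality and multilinearity,

$$
\mathbb E_v|\Delta(\theta-v)|^2\ge|\mathbb E_v\Delta(\theta-v)|^2=|\Delta(\theta)|^2\prod_{n<N}|\mathbb Ee^{-inv_1}|^2 .
$$

The product is at least $1-CN^3\eta_0^2$. ∎

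The next lemma substitutes for independence of the energies. A label $a$ *uses* the $L$ variables indexed by $(i,a_i)$. Consider a partition of the labels into blocks of size at most $M$. A block $P$ is *fresh* relative to blocks $P_1,\dots,P_r$ if each label of $P$ uses some variable that no label of $P_1\cup\dots\cup P_r$ uses. We need two facts:

* At most $(rM)^L$ blocks are not fresh, since at most that many labels can be assembled from the used variables.
* Relative to a singleton block $\{a\}$, every other block is fresh.

**Lemma 2.** *Let $Y_P\in[0,1]$ depend only on the variables used by $P$. Whenever $r<p$ and $P$ is fresh relative to $P_1,\dots,P_r$, suppose that the conditional mean of $Y_P$, given the variables used by those blocks, is at most $y_P$. Then, for $\lambda>0$,*

$$
\mathbb P\Big(\sum_PY_P\ge(pM)^L+\lambda\Big)\le\Big(\lambda^{-1}\sum_Py_P\Big)^p .
$$

*Proof.* Sum $Y_{P_1}\cdots Y_{P_p}$ over all sequences in which each block is fresh relative to its predecessors. By successive conditioning, this sum has mean at most $(\sum y_P)^p$. On the stated event it is at least $\lambda^p$. ∎

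***Multiscale analysis.***—Fix a quasi-energy $E$ and let

$$
G_j=\big(1-e^{-\eta_j-iE}U^{(j)}\big)^{-1}.
$$

We merge resonant labels into blocks, as in Refs. [11,15], and follow the resolvent as randomness is added, in the spirit of Ref. [16]. Choose $J$ so that $\sigma\le\delta/16$, and put

$$
\nu=\frac{\sigma}{J+2},\qquad \beta_j=q^4N^{2j\nu}\le q^2\qquad(0\le j\le J+2).
$$

**Proposition.** *For $0\le j\le J+2$ there are partitions $\mathcal P_j$ of the labels, determined by $\theta,\omega^{(0)},\dots,\omega^{(j-1)}$, with the following properties, uniformly in $E$. W.h.p. all blocks have size at most $C$, and the part $O_j$ of $G_j$ outside the diagonal blocks satisfies*

$$
\eta_j\|O_j\|_S\le\beta_j .
\tag{7}
$$

*Let $m_j=\eta_j|G_j|_1$, and let $d_j$ be the same sum without the diagonal entries of singleton blocks. For every $\zeta>0$,*

$$
m_j\le C(1+N^\zeta D\eta_j)\quad\text{w.h.p.},
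\tag{8}
$$

*and*

$$
\mathbb Em_j\le N^{o(1)}D\eta_j,\qquad \mathbb Ed_j\le N^{-\nu+o(1)}D\eta_j .
\tag{9}
$$

*Proof.* Since $d_j\le m_j\le2D^2$, events that fail w.h.p. contribute negligibly to (9).

*Step 1: the first scale.* Let $\mathcal P_0$ consist of singletons. Let $G^\circ=(1-e^{-\eta_0-iE}U_0)^{-1}$, which is diagonal with $|G^\circ_b|\le2/\eta_0$.

By the determinantal formula and Fischer's inequality, a CUE eigenphase has conditional density at most $N/[2\pi(N-r)]$ given $r$ others. For a fresh label $b$, the conditional mean of $|G^\circ_b|$ is therefore at most $C\log N$. Lemma 2 with $Y_b=\frac12N^{1/4}|W_{ab}||G^\circ_b|$, and with its transpose, gives

$$
\max_a\sum_b(|W_{ab}|+|W_{ba}|)\,|G^\circ_b|\prec N^{-1/4}+N^{-\delta/2}\prec N^{-\delta/2}.
$$

The same lemma gives $\sum_b|G^\circ_b|\prec D$. With $\tilde W=e^{-\eta_0-iE}WU_0$ we have

$$
G_0=\sum_{n\ge0}G^\circ(\tilde WG^\circ)^n=\sum_{n\ge0}(G^\circ\tilde W)^nG^\circ .
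$$

Use the first series for row sums and the second for column sums. This yields

$$
\eta_0\|G_0-G^\circ\|_S\prec N^{-\delta/2},\qquad m_0\prec D\eta_0,\qquad d_0\prec N^{-\delta/2}D\eta_0 .
$$

*Step 2: an exact recursion.* Condition on the data at scale $j$, assuming (7) and block sizes at most $M$. We drop the index $j$ and mark scale $j+1$ by a prime. Write $G=B+O$, where $B$ is block diagonal.

For $0<r<1$, a matrix $G$ has the form $(1-A)^{-1}$ with $\|A\|\le r$ exactly when $\|(G-1)v\|\le r\|Gv\|$ for all $v$. Completing the square, this is equivalent to

$$
\|G-(1-r^2)^{-1}\|\le r/(1-r^2).
$$

Taking the block-diagonal part preserves this inequality. Hence $B=(1-A)^{-1}$ with $A$ block diagonal and $\|A\|\le e^{-\eta}$. Define

$$
T=e^{\eta-\eta'+i\eta\Omega},\qquad Z=T-1,\qquad \hat B=(1-AT)^{-1}.
$$

Then $\|Z\|_S\le C\eta$ and $\|AT\|\le e^{-\eta'}$. Moreover $G'^{-1}=G^{-1}T-Z$ and $\hat B^{-1}=B^{-1}T-Z$. Introduce

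$$
X=\hat BB^{-1}=(1+\hat BZ)T^{-1},\qquad \tilde X=1+Z\hat B,\qquad R=XOZ .
$$

The resolvent identity gives $G'-\hat B=\hat B(B^{-1}-G^{-1})TG'=XO(1+ZG')$. We use this in two forms:

$$
G'=XG+RG',\qquad G'-\hat B=XO\tilde X+R(G'-\hat B).
\tag{10}
$$

For a block $P$ put $u_P=1+\eta\|\hat B_P\|\le C/q$. It depends only on the variables $\omega$ used by $P$. The matrices $X$ and $\tilde X$ are block diagonal, with blocks of norm at most $Cu_P$. Hence $\|R\|_S\le C\beta/q\le Cq$, and (10) gives

$$
\eta'\|G'-\hat B-XO\tilde X\|_S\le C\beta^2/q^2\le C\beta .
\tag{11}
$$

*Step 3: averaging over a fresh block.* If $P$ is fresh relative to $P_1,\dots,P_r$, then

$$
\mathbb E[u_P\mid\text{variables used by }P_1,\dots,P_r]\le C\log N .
\tag{12}
$$

To prove this, let $F$ be the set of variables used by $P$ and not by the other blocks, so that $|F|\le ML$. For any $h\ge0$,

$$
\int_{[-1,1]^F}h\,d\omega\le\frac12\int_{[-2,2]^F}\int_{-1}^1h(\omega+s\mathbf 1)\,ds\,d\omega .
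$$

The shift by $s$ replaces $A_PT_P$ by $A_PT_Pe^{i\eta s\Lambda}$. Here $\Lambda$ is diagonal, and its entries are *positive* integers by freshness.

For a unit vector $v$, the function $f(w)=\langle v,(1-A_PT_Pw^\Lambda)^{-1}v\rangle$ is analytic on the closed unit disc. It satisfies $f(0)=1$, $\operatorname{Re}f>0$ and $|f|\le2/\eta'$. Take $\alpha=1-1/\log N$. Then

$$
|f|\le C|f|^\alpha\le C\operatorname{Re}(f^\alpha)/\cos(\pi\alpha/2),
$$

so the mean of $|f|$ on the unit circle is at most $C\log N$. By polarization the same holds for the norm of the inverse matrix. Substituting $w=e^{i\eta s}$ proves (12).

*Step 4: the new blocks.* For $P\ne Q$ let $w_{PQ}=\eta(|O_{PQ}|_1+|O_{QP}|_1)$, so that $\sum_Qw_{PQ}\le2M\beta$. The $(P,Q)$ and $(Q,P)$ blocks of $\eta'XO\tilde X$ have $|\cdot|_1$ norm at most

$$
Cq\,u_Pu_Qw_{PQ}\le Cw_{PQ}\min(u_P,u_Q).
$$

*Link* $P$ and $Q$ if $w_{PQ}\min(u_P,u_Q)>\beta N^\nu$. Form $\mathcal P'$ by merging each connected component into one block.

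For each $P$, apply Lemma 2 with $Y_Q=\min\{1,w_{PQ}u_Q/(\beta N^\nu)\}$ and $\lambda=1$. By (12), $\sum y_Q\le CN^{-\nu}\log N$. Thus w.h.p. $\sum_QY_Q\le C$ for every $P$. Only unlinked pairs contribute to $O'$, so (11) gives

$$
\eta'\|O'\|_S\le C\beta N^\nu\le\beta' .
$$

It remains to bound the components. Put $H=(pM)^L$. A component with more than $H+1$ blocks contains distinct $P_0,\dots,P_{H+1}$, each after the first linked to an earlier one, which we call its parent. Go through $P_1,P_2,\dots$ and *select* a block if it is fresh relative to the previously selected blocks. Stop after $p$ selections. This point is reached, since otherwise all of $P_1,\dots,P_{H+1}$ would fail to be fresh relative to fewer than $p$ blocks.

Now take a union bound over the stopped sequences. There are at most $D$ choices of $P_0$, and boundedly many choices of the parent map and of the selected positions. Given its predecessors, an unselected block has at most $H$ possibilities. A selected block $Q$ with parent $P$ must satisfy $w_{PQ}u_Q>\beta N^\nu$. Given the variables of the earlier selected blocks, this has probability at most $Cw_{PQ}\log N/(\beta N^\nu)$ by (12). Summing over the blocks from last to first bounds the total probability by

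$$
CD(N^{-\nu}\log N)^p .
$$

Since $p$ is arbitrary, the new blocks have bounded size w.h.p.

*Step 5: the total weight.* Let $m_P\le C$ and $d_P$ be the contributions of the rows in $P$ to $m$ and $d$. The first identity in (10) gives

$$
m'\le2\eta'|XG|_1\le Cq\sum_Pu_Pm_P .
$$

Each $qu_Pm_P$ is bounded. Lemma 2 and (12) therefore give $m'\le C(1+N^\zeta qm)$ w.h.p. for every $\zeta>0$. Iteration proves (8). The conditional mean of $m'$ is at most $Cqm\log N$, which proves the first bound in (9).

The singletons of $\mathcal P'$ are the unlinked singletons of $\mathcal P$. The same identity thus gives

$$
d'\le Cqm'+Cq\sum_Pu_Pd_P+Cq\sum_{\{a\}\in\mathcal P}u_am_a\,\mathbf 1\{a\text{ is linked}\}.
$$

All other blocks are fresh relative to $\{a\}$. Given the variables used by $a$, the probability of a link is therefore at most $CN^{-\nu}\log N$. The conditional mean of $d'$ is thus at most $Cq(d+N^{-\nu}m)\log^2N$, and iteration proves the second bound in (9). ∎

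***Eigenstates.***—*Proof of Theorem 1.* Let $\psi$ be a unit eigenvector of $U^{(j)}$ with eigenphase within $\eta_j$ of $E$. It is an eigenvector of $\eta_jG_j$ with eigenvalue of modulus at least $1/\sqrt2$. Hence

$$
\|\psi\|_1\le\sqrt2\,m_j,\qquad \#\{\phi:|\phi-E|\le\eta_j\}\le C\eta_j\operatorname{Re}\operatorname{tr}G_j\le Cm_j .
\tag{13}
$$

For $j=J+1$ and $j=J+2$, Eq. (8) gives $m_j\le C$ w.h.p. A union bound over an $\eta_j$-net of energies, followed by Lemma 1, proves (a).

For (b), use the notation of Steps 2–5 for the passage from $J+1$ to $J+2$. Call $E$ *exceptional* if $d'>N^{-\nu/4}$, or if two distinct singletons of $\mathcal P$ both satisfy $qu_am_a>N^{-\nu/4}$. We use (9), (12) and the fact that $m^2\le Cm$ w.h.p. The probability that $E$ is exceptional is then at most

$$
N^{\nu/4}\,\mathbb Ed'+CN^{\nu/2}q^2(\log N)^2\,\mathbb Em+N^{-p}\le N^{-\nu/2+o(1)}D\eta' .
$$

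By (13), the exceptional points of an $\eta'$-net account for at most $DN^{-\nu/2+o(1)}$ eigenvalues on average.

Suppose that $E$ is not exceptional. By (10), a singleton satisfies $\eta'|G'_{aa}|\le Cqu_am_a+Cq$. Thus, for some label $a$, the matrix $\eta'G'$ is within $O(N^{-\nu/4})$ of a multiple of $|a\rangle\langle a|$ in operator norm. Every unit eigenvector with eigenphase within $\eta'$ of $E$ then equals $|a\rangle+O(N^{-\nu/4})$ up to a phase. Two such vectors cannot be orthogonal, so the eigenvalue is simple. For the same reason, different eigenvalues receive different labels. Lemma 1 now gives (b) with $c=\nu/5$. ∎

***Level statistics.***—*Proof of Theorem 2.* Equations (8) and (13) at $j=J$, together with Lemma 1, show that $U$ satisfies

$$
\#\{\phi:D\phi\in I\}\prec1\qquad\text{for every bounded set }I.
\tag{14}
$$

Now run (6) with a new $J$, so large that $\sigma\le c/2$, and put $n_j=D\eta_j$. By Theorem 1(b) and Lemma 1, each $U^{(j)}$ has on average $O(DN^{-c})$ labels that are not good. It has equally many eigenphases without a good label.

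The joint law of $U_0,U^{(0)},\dots,U^{(J)}$ is invariant under multiplication by a common phase, which does not affect goodness. Hence an arc of length $O(\eta_j)$ contains on average

$$
O(n_jN^{-c})=O(n_{j+1}N^{-c/2})
\tag{15}
$$

eigenphases of any of these operators that are unlabelled, or whose label fails to be good at some scale.

If $a$ is good for $U^{(j)}$, put $x^j_a=\phi^{(j)}_a/\eta_j$. Since $\Omega^{(j)}$ is diagonal and bounded,

$$
U^{(j+1)}\psi^{(j)}_a=e^{i\phi^{(j)}_a+i\eta_j\Omega^{(j)}_a}\psi^{(j)}_a+O(\eta_jN^{-c}).
$$

If $a$ is also good for $U^{(j+1)}$, take the scalar product with $\psi_a^{(j+1)}$. This gives

$$
x^{j+1}_a=y_a+O(N^{-c/2}),\qquad y_a=(x^j_a+\Omega^{(j)}_a)/q,
\tag{16}
$$

whenever $x_a^{j+1}$ or $y_a$ lies in a fixed bounded set.

Call a random quantity *small* if, for some $c'>0$ and large $N$, its modulus exceeds $N^{-c'}$ with probability at most $N^{-c'}$. By Markov's inequality, a quantity is small if its conditional absolute mean is small. Let $\Pi_j(r)$ count the ordered pairs of good labels that use a common variable and satisfy $|x^j_a|,|x^j_b|\le r$, including pairs with $a=b$. We claim that for $j<J$, every $r$, and every compactly supported Lipschitz function $f$,

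$$
n_j^{-1}\sum_af(x^j_a)-\frac1{2\pi}\int f\qquad\text{and}\qquad n_j^{-2}\,\Pi_j(r)\qquad\text{are small.}
\tag{17}
$$

For $j=0$, the eigenvalue equation reads $(e^{i\phi_a}-e^{iE_a})\langle a|\psi_a\rangle=\langle a|WU_0|\psi_a\rangle$. By (5) and Theorem 1(a), w.h.p. $\phi_a=E_a+O(N^{-2})$ modulo $2\pi$. In view of (15), it suffices to consider the points $E_a/\eta_0$ for all labels.

The uncoupled form factor is $\min(|t|,N)^L\le D$ for $t\ne0$. By Parseval's identity, $\sum_af(E_a/\eta_0)$ has variance $O(n_0)$, and its mean is $n_0\int f/2\pi$. At most $LD^2/N$ pairs use a common variable, and $(E_a,E_b)$ has bounded density for $a\ne b$. The mean pair count is thus $O(n_0+n_0^2/N)$. This proves (17) for $j=0$.

Assume (17) at scale $j$ and condition on the data at that scale. The density $h$ of $\Omega_a$ is Lipschitz and supported in $[-L,L]$. For bounded, compactly supported $f$, only labels with $|x^j_a|\le L+1$ matter, and

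$$
\mathbb E\sum_af(y_a)=q\sum_a\int f(y)\,h(qy-x^j_a)\,dy=n_{j+1}\Big(\frac1{2\pi}\int f+\text{small}\Big).
\tag{18}
$$

Each $y_a$ lies in a given bounded set with probability $O(q)$. Two distinct labels differ at some subsystem, so both do so with probability $O(q^2)$. Also, $y_a$ is independent of the family of all $y_b$ that share no variable with $a$. Consequently the conditional variance of $\sum f(y_a)$ and the conditional mean of the new pair count are both at most

$$
Cq\,\#\{a:|x^j_a|\le L+1\}+Cq^2\,\Pi_j(L+1).
$$

If $j+1<J$, this is $n_{j+1}^2$ times a small quantity. Equations (15) and (16) then give (17) at scale $j+1$.

In the last step $n_J=1$. Let $I$ be a finite union of bounded intervals and $S=\sum_a\mathbf 1\{y_a\in I\}$. We use the Chen–Stein bound [17]. Suppose each indicator in a sum is independent of the family of those outside its neighbourhood. Then the total variation distance from the Poisson law with the same mean is at most a constant times

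$$
\sum_{a\sim b}p_ap_b+\sum_{a\sim b,\ a\ne b}p_{ab}.
$$

Here $\sim$ denotes neighbours, including $a=b$, and $p_a,p_{ab}$ are the single and joint success probabilities.

In our case the bound is $O(q^2\Pi_{J-1}(L+1))$, which is small. By (18), the conditional mean of $S$ is $|I|/2\pi$ plus a small quantity. The expected number of $y_a$ within $O(N^{-c/2})$ of $\partial I$ is $O(N^{-c/2})$. Using (15), (16) and Lemma 1, we conclude that $\#\{\phi:D\phi\in I\}$ is within $O(N^{-c'})$ in total variation of a Poisson variable of mean $|I|/2\pi$.

Convergence of the counts for all such $I$ implies convergence to the Poisson process [18]. The polynomial rate and (14) give convergence of all moments.

Finally, let $\hat f(\tau)=\int f(x)e^{-2\pi i\tau x}dx$ be smooth and compactly supported. Let $S_f=\sum_\phi f(D\phi/2\pi)$, with the spectrum continued periodically. Poisson summation and phase invariance give

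$$
\operatorname{Var}S_f=D^{-2}\sum_{t\ne0}|\hat f(t/D)|^2K(t).
$$

By stationarity, the counts in unit intervals have uniformly bounded second moments, so the tails of $f$ are negligible. The variance therefore converges to the Poisson value $\int|f|^2=\int|\hat f|^2$. Approximating the indicator of $(\tau_1,\tau_2]$ from above and below by functions $|\hat f|^2$ proves (2). ∎

***Relaxation above the threshold.***—*Proof of Theorem 3.* This is a weak-coupling limit of the type studied in Ref. [19]. Put $V(s)=U_0^{-s}VU_0^s$ for integer times, $S_t=e^{i\epsilon V(t)}\cdots e^{i\epsilon V(1)}$ and $A=U_i^\ell$. Since $U^t=U_0^tS_t$, the left side of (3) equals $\langle S_t^*A^*S_tA\rangle$.

Define $\tilde V(s)$ and $\tilde S_t$ in the same way, but with independent phases $\xi$ at every time. Define $\tilde V'(s)$ and $\tilde S'_t$ from these by resampling the phases on the bonds that contain $i$. Averaging from the innermost factors outwards gives

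$$
\langle\tilde S_t'^*\tilde S_t\rangle=e^{-z_i\epsilon^2t}.
\tag{19}
$$

We show that the two models have the same limit.

*Step 1: Wick expansion.* Consider $\langle V(s_1)\cdots V(s_v)A^*V(s_{v+1})\cdots V(s_{2n})A\rangle$. Words of odd degree have mean zero. Wick's formula gives a sum over pairings of the $2n$ positions, with a bond assigned to each pair. Each term factorizes over the subsystems.

Suppose that subsystem $j$ meets $n_j$ pairs, so that $\sum n_j=kn$. If $n_j=0$, its factor is $1$. Otherwise number its $2n_j$ positions in order, let $\gamma$ be their cyclic shift, and let $\pi$ be the induced pairing. The factor is

$$
N^{-1}\sum_x\mathbb E\prod_l(U_j^{t_l})_{x_lx_{\gamma(l)}} .
\tag{20}
$$

Here $x$ is constant on pairs, and $t_l=s_l-s_{\gamma(l)}$ belongs to the gap after position $l$. For $j=i$, the gaps that contain $A^*$ and $A$ are shifted by $-\ell$ and $\ell$.

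Average over the eigenvectors of $U_j$. By the Weingarten formula [20], the expectation in (20) is

$$
\sum_{\alpha,\beta\in S_{2n_j}}\mathbf 1\{x=x\circ\gamma\alpha\}\operatorname{Wg}(\alpha^{-1}\beta)\ \mathbb E\prod_{\text{cycles }b\text{ of }\beta}\operatorname{tr}U_j^{\sum_{l\in b}t_l}.
$$

We have $\operatorname{Wg}(\alpha)=O(N^{-2n_j-|\alpha|})$ and $\operatorname{Wg}(\mathrm{id})=N^{-2n_j}(1+O(N^{-2}))$, where $|\alpha|$ is the length of $\alpha$ in transpositions.

Expand the trace moment in cumulants. A joint cumulant of CUE traces vanishes unless the exponents sum to zero. It is $O(N)$ uniformly in the exponents, being a bounded combination of traces of products of unitaries and a rank-$N$ projection [21].

Thus (20) is a finite sum of terms, each carrying a partition of the gaps into $r_j+1$ classes, coarser than the cycles of $\beta$. The term vanishes unless $\sum t_l=0$ in every class. Let $\#$ denote the number of cycles. If $f\le\min\{n_j,\#(\gamma\alpha)\}$ is the number of free indices $x$, the term is

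$$
O\big(N^{f+r_j-2n_j-|\alpha^{-1}\beta|}\big)=O\big(N^{-(n_j-r_j)_+}\big).
\tag{21}
$$

Here we used $r_j+1\le\#\alpha+|\alpha^{-1}\beta|$ and $\#\alpha+\#(\gamma\alpha)\le2n_j+1$. We set $r_j=0$ when $n_j=0$.

*Step 2: summing over times.* Let the times range over an interval of length $T\le N^k$. At subsystem $j$, there are $r_j$ classes that do not contain the closing gap. Each determines the time at its first position from times at later positions. A position belongs to $k$ subsystems, so at least $\sum r_j/k$ times are determined in this way. By (21), the sum over times of the modulus of a product of terms is at most

$$
C_nT^n\prod_j(T^{1/k}/N)^{(n_j-r_j)_+}\,T^{-(r_j-n_j)_+/k}\le C_nT^n .
\tag{22}
$$

Now let $T$ be of order $\epsilon^{-2}$, so that $T\to\infty$ and $T/N^k\to0$. By (21) and (22), the contribution is $o(T^n)$ unless $r_j=n_j=f$ and $\alpha=\beta$ at every subsystem.

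In that case $\gamma\alpha$ preserves every pair and $\#\alpha\ge n_j+1$. The cycle inequality forces $\gamma\alpha=\pi$ and $\#\alpha=n_j+1$. Hence $\pi$ is noncrossing, the classes are its faces, and the term equals $1+o(1)$ when its constraints hold.

These constraints say that paired times agree. The only exception is at subsystem $i$, where the times of a pair that straddles $A^*$ must differ by $\ell$. But the bond of such a pair contains a second subsystem, where they must agree. Since $\ell\ne0$, no such pair survives.

The Wick expansion of $\langle\tilde V'(s_1)\cdots\tilde V'(s_v)\tilde V(s_{v+1})\cdots\tilde V(s_{2n})\rangle$ contains the factors (20) without shifts. It is restricted to equal paired times, with no straddling pair on a bond containing $i$. It therefore obeys (22) and has the same leading terms. The absolute differences of the two moments, summed over all times, are $o(T^n)$.

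There are at most $C^n$ leading pairings, because the pairs on each bond are noncrossing. Each has $T^n$ admissible choices of times.

*Step 3: from moments to unitaries.* We use the dyadic argument of rough path theory [22]. For an interval $I$ of times, set

$$
X_I=\epsilon\sum_{s\in I}V(s),\qquad Y_I=\frac{i\epsilon^2}{2}\sum_{s,s'\in I,\ s>s'}[V(s),V(s')],\qquad H_I=X_I+Y_I .
$$

Let $\|M\|_{(p)}=\langle|M|^p\rangle^{1/p}$, and suppose $h=\epsilon|I|^{1/2}\le1$. Equation (22) gives $\|X_I\|_{(p)}\le C_ph$ and $\|Y_I\|_{(p)}\le C_ph^2$. The count of leading pairings also gives $\limsup_N\|H_I\|_{(p)}\le C$, with $C$ independent of $p$.

If $I'$ and $I''$ are the later and earlier halves of $I$, then $H_I=H_{I'}+H_{I''}+\frac i2[X_{I'},X_{I''}]$. Taylor expansion to second order and Hölder's inequality give

$$
\|e^{iH_{I'}}e^{iH_{I''}}-e^{iH_I}\|_{(2)}\le Ch^3 .
$$

For a single time, $e^{iH_I}$ is the exact propagator. Under repeated bisection the errors add, by unitarity, and form a convergent geometric series. Hence $e^{iH_I}$ is within $Ch^3$ of the exact propagator over $I$.

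Divide $\{1,\dots,t\}$ into a fixed large number $b$ of nearly equal intervals. Then $S_t$ is within $O(b^{-1/2})$ of $\prod e^{iH_I}$ in $\|\cdot\|_{(2)}$, uniformly for large $N$. Replace each exponential by its Taylor polynomial of degree $d-1$. In any $\|\cdot\|_{(p)}$, the error in each factor has $\limsup_N$ at most $C^d/d!$.

The same approximations hold for $\tilde S_t$ and $\tilde S'_t$. By Step 2, the resulting polynomial expressions for $\langle S_t^*A^*S_tA\rangle$ and $\langle\tilde S_t'^*\tilde S_t\rangle$ differ by $o(1)$. Let $N$, then $d$, then $b$ tend to infinity, using Hölder's inequality. With (19), this proves (3).

*Step 4: eigenstates.* Let $c(t)$ denote the left side of (3). Positivity of the Fejér kernel gives

$$
D^{-1}\mathbb E\sum_\psi|\langle\psi,A\psi\rangle|^2\le T^{-2}\sum_{t,t'=1}^Tc(t-t').
$$

For $T=\lfloor s/\epsilon^2\rfloor$, dominated convergence shows that the right side has a limit of at most $2/(z_is)$. Letting $s\to\infty$ proves the first part of (4).

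An eigenvector satisfies $\|U_0\psi-e^{i\phi}\psi\|\le\epsilon\|V\psi\|$, and the mean of $\|V\psi\|^2$ is $|\mathcal B|$. For fixed $T$, the state $\rho=\rho^i_\psi$ is therefore on average within $o(1)$ in trace norm of

$$
\bar\rho=T^{-1}\sum_{t=1}^TU_i^t\rho\,U_i^{-t}.
$$

In the eigenbasis of $U_i$, the inequality $|\rho_{\mu\mu'}|^2\le\rho_{\mu\mu}\rho_{\mu'\mu'}$ gives

$$
\operatorname{tr}\bar\rho^{\,2}\le T^{-2}\sum_{t,t'=1}^T|\operatorname{tr}\rho\,U_i^{t-t'}|^2 .
$$

By the first part of (4), the mean of the right side tends to $1/T$. Since $T$ is arbitrary, the second part follows. ∎

***Summary and Outlook.***—For a fixed number of large CUE subsystems with $k$-body Gaussian random phases, the exponent of the localization threshold is set by the dimension $N^k$ of one bond. A power of $N$ below this threshold, all eigenstates have bounded entanglement with high probability, and the levels are Poissonian. This includes couplings whose matrix elements far exceed the many-body level spacing. For $k<L$, short-time form factors therefore cannot be extrapolated to a ramp on the Heisenberg scale at fixed $\Gamma$.

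Three questions remain open here. First, above the threshold we have proved relaxation and loss of purity, but not Wigner–Dyson statistics. Second, we have not resolved the window $N^{-o(1)}\le g\le O(1)$. For connected pair interactions with $L\ge3$, the Cayley-tree heuristic [7,8] suggests a transition at $g$ of order $1/\log N$. Third, our constants depend on $L$, and the proof uses the randomness of the subsystem spectra. Infinite chains at fixed $N$ and deterministic maps require further ideas.

---

**References**

[1] O. Bohigas, M. J. Giannoni, and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] T. Tkocz, M. Smaczyński, M. Kuś, O. Zeitouni, and K. Życzkowski, Random Matrices Theory Appl. **1**, 1250009 (2012).

[3] S. C. L. Srivastava, S. Tomsovic, A. Lakshminarayan, R. Ketzmerick, and A. Bäcker, Phys. Rev. Lett. **116**, 054101 (2016).

[4] F. Fritzsch and M. F. I. Kieler, arXiv:2302.08983 and arXiv:2302.09955.

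[5] A. Chan, A. De Luca, and J. T. Chalker, Phys. Rev. Lett. **121**, 060601 (2018).

[6] M. F. I. Kieler, F. Fritzsch, and A. Bäcker, arXiv:2605.27052.

[7] B. L. Altshuler, Y. Gefen, A. Kamenev, and L. S. Levitov, Phys. Rev. Lett. **78**, 2803 (1997).

[8] R. Abou-Chacra, P. W. Anderson, and D. J. Thouless, J. Phys. C **6**, 1734 (1973).

[9] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); N. Minami, ibid. **177**, 709 (1996).

[10] M. Aizenman and S. Warzel, Commun. Math. Phys. **290**, 903 (2009); V. Chulaevsky and Y. Suhov, Math. Phys. Anal. Geom. **12**, 117 (2009).

[11] J. Z. Imbrie, J. Stat. Phys. **163**, 998 (2016).

[12] W. De Roeck, A. Hannani, and F. Huveneers, arXiv:2612.37679.

[13] *Many-Body Localization in One-Dimensional Spin Chains*, arXiv:2612.43760.

[14] B. Stone, F. Yang, and J. Yin, arXiv:2312.07297.

[15] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

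[16] P. von Soosten and S. Warzel, Electron. J. Probab. **23**, no. 70 (2018).

[17] R. Arratia, L. Goldstein, and L. Gordon, Ann. Probab. **17**, 9 (1989).

[18] O. Kallenberg, *Random Measures, Theory and Applications* (Springer, 2017), Ch. 4.

[19] H. Spohn, J. Stat. Phys. **17**, 385 (1977).

[20] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[21] A. Soshnikov, Ann. Probab. **28**, 1353 (2000).

[22] T. J. Lyons, Rev. Mat. Iberoam. **14**, 215 (1998).
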